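\documentclass[preprint,1p,times,10pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newproof{proof}{Proof}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}^{0}_{\lambda}}
\newcommand{\eps}{\epsilon}
\newcommand{\hl}{\hat{\lambda}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\begin{frontmatter}

\title{Predicting the optimal tripartition in quadratic programming at a fixed
barrier parameter using controlled perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Controlled perturbations relax the bounds of a convex Quadratic Programming (QP)
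problem before an interior point method is applied to it. Yan proved that the
resulting iterates predict the optimal tripartition of the original problem,
under hypotheses that force the solution to be unique, the perturbations to be
small and the barrier parameter to be small. We remove all three restrictions by
letting the iterates correct the perturbations. For every solvable convex QP
problem and every fixed value of the barrier parameter, a method that takes one
Newton step per correction predicts the tripartition of the maximal
complementary solutions, after a number of iterations that we bound. Its
iterates converge to such a solution, with a bound on the linear rate that
depends only on the constraint matrix and the Hessian. We also show that for
perturbations prescribed in advance, the barrier parameter does have to be small.
\end{abstract}

\end{frontmatter}

\section{Introduction}

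The bounds $x\ge 0$ of a convex Quadratic Programming (QP) problem fall into
three classes: those that are inactive at some solution, those that have a
positive multiplier at some solution, and the rest. These classes form the
\emph{optimal tripartition}. It describes the solution set, and in particular it
tells us which constraints are active at every solution. To \emph{predict} it is
to read it from an iterate of an algorithm before a solution is available.

Interior Point Methods (IPMs) reveal the tripartition as the barrier parameter
$\mu$ tends to zero~\cite{GY,MW}. For strictly feasible problems, Ill\'es, Peng,
Roos and Terlaky~\cite{IPRT} give a threshold on $\mu$ below which it can be
read from a well-centred point, and they round that point to a maximal
complementary solution. The threshold may be very small, and the Newton systems
become ill-conditioned on the way to it.

Cartis and Yan~\cite{CY} propose to obtain earlier predictions for linear
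programming by relaxing the primal and dual bounds to $x\ge-\lambda$ and
$s\ge-\lambda$, and Yan~\cite{Yan} carries this over to QP. The approach is
motivated by \emph{perfect perturbations}: for every $\mu>0$, some $\lambda>0$
makes the perturbed central path pass through an original solution at that value
of $\mu$ \cite[Theorem 1]{Yan}. But this $\lambda$ is defined in terms of the
solution, and the prediction theorems do not use it. The result on the
tripartition, \cite[Theorem 11]{Yan}, assumes that the positive components of
all solutions are bounded below by some $\psi>0$, which forces the solution to
be unique. Up to error-bound and centrality constants, it further needs
$\|\lambda\|\lesssim\psi$ and $\mu\lesssim\psi^2/n^2$, and it uses the unknown
cut-off $\psi/2$. So the guarantee again applies only when $\mu$ is small.

Two other families of methods avoid a vanishing barrier parameter. Modified
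barrier methods update multipliers or shifts instead~\cite{Polyak,Powell,Popov}.
Polyak's linear rate~\cite{Polyak} assumes strict complementarity, which a QP
problem may lack; on $\min\{x^2/2: x\ge0\}$ his method with a fixed parameter
converges like $1/k$. Splitting methods converge linearly on QP problems, and
recent work proves finite identification for them without strict
complementarity~\cite{DILY,LLG}. These results concern the index sets of the
limit point, which need not be maximal complementary. See~\cite{PG} for a common
treatment of splitting methods and IPMs.

Our aim is to show that perfect perturbations can be computed, and that the
optimal tripartition can be predicted at any value of $\mu$. There are two
contributions.
\begin{itemize}
\item We keep $\mu$ fixed and correct $\lambda$ by a multiple of $\min(x,s)$.
From time to time we also shrink $\lambda$ at the indices where $x_i$ and $s_i$
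are both small. For every solvable problem, every $\mu>0$ and every well-centred
start, however large its perturbations, this predicts the optimal tripartition
exactly after a number of Newton steps that we bound
(Theorem~\ref{thm:main}). The iterates converge R-linearly to a maximal
complementary solution, and $\lambda$ converges to a perfect perturbation. We do
not assume uniqueness, strict complementarity or strict feasibility, and the
method uses no unknown constants. To our knowledge, no earlier IPM has these
guarantees with $\mu$ bounded away from zero.
\item We show that the dependence of $\lambda$ on the problem is essential. If
$\lambda$ is prescribed, no rule can read the tripartition from a point of the
perturbed central path once $\mu\ge64\psi^2/(n-1)$, even for well-conditioned
problems. The order $\psi^2/n$ is sharp (Theorem~\ref{thm:prescribed}).
\end{itemize}

\paragraph*{Outline of the paper}
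Section~\ref{sec:cp} recalls the perturbed problems and the optimal
tripartition. Section~\ref{sec:prop} describes perfect perturbations as the
minimisers of a potential and analyses our two updates of $\lambda$.
Section~\ref{sec:pred} contains the prediction results, first for prescribed
perturbations (Section~\ref{sec:prescribed}) and then for corrected ones
(Section~\ref{sec:corrected}).

\section{Controlled perturbations and the optimal tripartition}
\label{sec:cp}

We study the primal-dual pair
\begin{equation}\label{QP}\tag{QP}
\begin{array}{llcll}
\min & \frac12x^THx+c^Tx &\qquad& \max & b^Ty-\frac12x^THx\\
\text{s.t.} & Ax=b,\ x\ge0, && \text{s.t.} & A^Ty+s-Hx=c,\ s\ge0,
\end{array}
\end{equation}
with $H\in\Real^{n\times n}$ symmetric positive semidefinite and
$A\in\Real^{m\times n}$. Our only standing hypothesis is the following.
\begin{equation}\label{asm}
\textbf{Assumption:}\quad A\text{ has full row rank and \eqref{QP} has a solution.}
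\end{equation}
Products, quotients, roots, minima and maxima of vectors are componentwise. The
norm is Euclidean, $e$ is the vector of ones, $e_{\cJ}$ is the indicator vector
of $\cJ$, and $O(\cdot)$ hides absolute constants only.

Since $y$ is determined by $z=(x,s)$, we work in the affine space
\[
\cL=\{(x,s)\mid Ax=b,\ A^Ty+s-Hx=c\text{ for some }y\}.
\]
Any two points of $\cL$ satisfy
\begin{equation}\label{mono}
(x-x')^T(s-s')=(x-x')^TH(x-x')\ge0 .
\end{equation}

\paragraph*{The perturbed problems}
For $\lambda\ge0$, the perturbed pair of~\cite{Yan} is \eqref{QP} in the
variables $x+\lambda$ and $s+\lambda$, with data $b+A\lambda$ and
$c+(I-H)\lambda$. Its strictly feasible set is
\[
\cF=\{(x,s)\in\cL\mid x+\lambda>0,\ s+\lambda>0\},
\]
and its duality measure is $\mu_\lambda=(x+\lambda)^T(s+\lambda)/n$. Its central
path consists of the points of $\cF$ with
\begin{equation}\label{cp}
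(x+\lambda)(s+\lambda)=\mu e,\qquad \mu>0 .
\end{equation}

\paragraph*{The optimal tripartition}
Let $\Omega=\{z\in\cL\mid z\ge0,\ x^Ts=0\}$ be the solution set of \eqref{QP}.
Put
\[
\cI=\{i\mid x_i>0\text{ for some }z\in\Omega\},\qquad
\cS=\{i\mid s_i>0\text{ for some }z\in\Omega\},
\]
and let $\cT$ contain the remaining indices. For $z,z'\in\Omega$, \eqref{mono}
gives $x^Ts'=0$. Hence $(\cI,\cS,\cT)$ is a partition, the optimal tripartition,
and
\[
\Omega=\{z\in\cL\mid z\ge0,\ x_{\cS\cup\cT}=0,\ s_{\cI\cup\cT}=0\}.
\]
It follows that $z\mapsto x+s$ maps $\Omega$ isometrically onto a closed set
$V\subseteq\Real^n$, and that
\begin{equation}\label{aff}
\text{an affine combination of points of $V$ lies in $V$ if its components are nonnegative.}
\end{equation}
A solution is \emph{maximal complementary} if $x_{\cI}>0$ and $s_{\cS}>0$. By
convexity there is one. We fix one, write $v^\circ\in V$ for its image, and set
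\[
R=\|v^\circ\|,\qquad \sigma=\min_{i\notin\cT}v^\circ_i\qquad(\min\emptyset=\infty).
\]

The quantity $\psi$ of~\cite{Yan} is the infimum of all positive components of
all $v\in V$. It is positive only if $\Omega$ is a single point. Indeed, the line
through two points of $V$ leaves the nonnegative orthant in some direction. By
\eqref{aff} it stays in $V$ until then, and a positive component tends to zero
on the way.

\section{Properties of the perturbed problems at a fixed barrier parameter}
\label{sec:prop}

Fix $\mu>0$. For $z\in\cL$ we write
\[
r=\min(x,s),\qquad u=\max(x,s),
\]
and for $z\in\cF$ we also write
\[
\omega=(x+\lambda)(s+\lambda),\qquad \delta=\|\omega/\mu-e\|,\qquad
g=\frac{r}{r+\lambda},\qquad \nu=\|g\|+\delta .
\]
Thus $\delta$ measures the error in \eqref{cp}, and $g=0$ exactly when $z$ solves
\eqref{QP}. We call $(z,\lambda)$ \emph{admissible} if $\lambda>0$, $z\in\cF$
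and $\delta\le1/10$. Since $\omega=(r+\lambda)(u+\lambda)\ge(r+\lambda)^2$, an
admissible pair satisfies
\begin{equation}\label{ids}
\lambda=(e-g)(r+\lambda),\qquad r(u+\lambda)=g\omega,\qquad
\|r\|^2\le1.1\,\mu\|g\|^2 .
\end{equation}

Dividing $b,c,x,y,s$ and $\lambda$ by $\sqrt\mu$ turns $\mu$ into $1$. It leaves
$A,H,\delta,g$ and the potential defined below unchanged. \emph{We therefore
take $\mu=1$ in all proofs of this section and of Section~\ref{sec:corrected}.}

\subsection{Perfect perturbations as minimisers}

The solution with image $v\in V$ satisfies \eqref{cp} if and only if
$\lambda(\lambda+v)=\mu e$. So its perfect perturbation~\cite{CY,Yan} is
\[
\hl(v)=\tfrac12\big(\sqrt{v^2+4\mu e}-v\big),\qquad\text{and}\qquad
0<\hl(v)\le\sqrt\mu\,e,\qquad v=\frac{\mu e}{\hl(v)}-\hl(v).
\]
This vector minimises the convex function
\[
\Phi(\lambda,v)=\frac1\mu\Big(\frac12\|\lambda\|^2+v^T\lambda\Big)
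-\sum_{i=1}^n\log\lambda_i
\]
over $\lambda>0$. With $f=\lambda/\hl(v)-e$, substitution gives
\begin{equation}\label{E}
E(\lambda,v):=\Phi(\lambda,v)-\Phi(\hl(v),v)
=\frac{\|\lambda-\hl(v)\|^2}{2\mu}+\sum_{i=1}^n\big(f_i-\log(1+f_i)\big).
\end{equation}
Bregman and logarithmic-quadratic distances of this kind are familiar from
proximal methods~\cite{Eck,ATB}. From $t-\log(1+t)\ge t^2/(2+2|t|)$ we get
$E\ge\|f\|^2/(2+2\|f\|)$, and hence
\begin{equation}\label{Ef}
\|f\|\le2\sqrt{E}\qquad\text{whenever }E\le1/4 .
\end{equation}
The \emph{potential} of an admissible pair with respect to $v\in V$ is
\[
W(v)=E(\lambda,v)+\delta^2\ge0 .
\]
It involves an unknown solution. The next inequality will let us decrease it for
all solutions at once.

\begin{lemma}\label{lem:key}
If $z\in\cL$ and $v\in V$, then $r^Tv\le r^Tu$.
\end{lemma}
\begin{proof}
Write $v=x^*+s^*$ with $(x^*,s^*)\in\Omega$. By \eqref{mono} and $x,s\ge r$,
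\[
0\le x^Ts-s^Tx^*-x^Ts^*\le r^Tu-r^Tv . 
\]
\qed
\end{proof}

An admissible pair can be found for every $\mu$ by solving one linear system.

\begin{lemma}[A starting pair]\label{lem:start}
Let $Ax^0=b$ and $A^Ty^0-(H+I)x^0=c$, and put $s^0=-x^0$ and
$\lambda^0=\sqrt{(x^0)^2+\mu e}$. Then $(z^0,\lambda^0)$ is admissible and
$E(\lambda^0,v^\circ)\le3R^2/\mu$.
\end{lemma}
\begin{proof}
The system is nonsingular by \eqref{asm}. The vectors $\lambda^0\pm x^0$ are
positive and their product is $e$, so the pair is admissible. Here $u=-r=|x^0|$,
and Lemma~\ref{lem:key} gives $\|x^0\|\le R$. Moreover,
\[
0\le\nabla_\lambda\Phi(\lambda^0,v^\circ)=\frac{(x^0)^2}{\lambda^0}+v^\circ\le|x^0|+v^\circ,
\qquad 0\le\lambda^0-\hl(v^\circ)\le|x^0|+\frac{v^\circ}2 .
\]
By convexity, $E(\lambda^0,v^\circ)$ is at most the inner product of these two
vectors, which is at most $2R\cdot\frac32R$. \qed
\end{proof}

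\subsection{Correcting and shrinking the perturbations}

After replacing $\lambda$ by $\lambda^+$, we take one full Newton step for
\eqref{cp}. With $p=x+\lambda^+$ and $q=s+\lambda^+$, we solve
\begin{equation}\label{newton}
A\Delta x=0,\qquad A^T\Delta y+\Delta s-H\Delta x=0,\qquad
q\,\Delta x+p\,\Delta s=\mu e-pq,
\end{equation}
and set $z^+=z+(\Delta x,\Delta s)$. A superscript $+$ refers to the pair
$(z^+,\lambda^+)$. The first lemma adapts the usual short-step
estimate~\cite{Wright}.

\begin{lemma}\label{lem:newton}
Let $(z,\lambda)$ be admissible, $\lambda^+>0$ and
$\zeta:=\|(\lambda^+-\lambda)/(r+\lambda)\|\le1/10$. Then $(z^+,\lambda^+)$ is
well defined and admissible, and $(\delta^+)^2\le\delta^2/8+0.7\zeta^2$.
\end{lemma}
\begin{proof}
We have $p=(x+\lambda)(e+a)$ and $q=(s+\lambda)(e+a')$ with
$\|a\|,\|a'\|\le\zeta$. So $p,q>0$, the system \eqref{newton} is nonsingular, and
\[
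\eta:=\|pq-e\|\le\delta+1.1(2\zeta+\zeta^2)\le\delta+2.31\zeta<1/3 .
\]
The vectors $d=\sqrt{q/p}\,\Delta x$ and $d'=\sqrt{p/q}\,\Delta s$ satisfy
$d^Td'\ge0$ and $d+d'=(e-pq)/\sqrt{pq}$. Therefore
\[
\delta^+=\|\Delta x\,\Delta s\|\le\|d\|\|d'\|\le\tfrac12\|d+d'\|^2
\le\frac{\eta^2}{2(1-\eta)}\le\frac\eta4<\frac1{12}.
\]
For $t\in[0,1]$ we have
$(p+t\Delta x)(q+t\Delta s)=(1-t)pq+te+t^2\Delta x\,\Delta s>0$, so both factors
stay positive. Finally,
$(\delta+2.31\zeta)^2/16\le\delta^2/8+0.7\zeta^2$. \qed
\end{proof}

\begin{lemma}[Correcting]\label{lem:correct}
Let $(z,\lambda)$ be admissible and
\begin{equation}\label{corr}
\lambda^+=\lambda+\alpha\min(x,s),\qquad \alpha=\frac1{10(1+\|g\|)} .
\end{equation}
Then $(z^+,\lambda^+)$ is admissible, and for every $v\in V$,
\[
W^+(v)\le W(v)-\frac1{20}\Big(\frac{\nu}{1+\nu}\Big)^2 .
\]
\end{lemma}
\begin{proof}
Put $\beta=\|g\|/(1+\|g\|)$. We have
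$\lambda^+=(1-\alpha)\lambda+\alpha(r+\lambda)>0$, and Lemma~\ref{lem:newton}
applies with $\zeta=\alpha\|g\|=\beta/10$. By the definition of $\Phi$,
\[
E(\lambda^+,v)-E(\lambda,v)=\alpha r^T(\lambda+v)+\frac{\alpha^2}2\|r\|^2
-\sum_i\log\frac{\lambda_i^+}{\lambda_i}.
\]
Lemma~\ref{lem:key} and \eqref{ids} give
\[
r^T(\lambda+v)\le r^T(\lambda+u)=g^T\omega\le e^Tg+\delta\|g\|,\qquad
\frac{\alpha^2}2\|r\|^2\le0.0055\beta^2 .
\]
Since $0<1-(1-\alpha)g_i\le1+\|g\|$, we also obtain from \eqref{ids} that
\[
\log\frac{\lambda_i^+}{\lambda_i}\ge1-\frac{\lambda_i}{\lambda_i^+}
=\frac{\alpha g_i}{1-(1-\alpha)g_i}
\ge\alpha g_i+\frac{\alpha(1-\alpha)g_i^2}{1+\|g\|}.
\]
The right-hand sides sum to at least $\alpha e^Tg+0.09\beta^2$. The terms
$\alpha e^Tg$ cancel, which leaves
$E(\lambda^+,v)-E(\lambda,v)\le0.1\beta\delta-0.0845\beta^2$. With
Lemma~\ref{lem:newton} this gives
\[
W^+(v)-W(v)\le-0.0775\beta^2+0.1\beta\delta-0.875\delta^2\le-(\beta+\delta)^2/20 .
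\]
The last step holds because the form
$0.0275\beta^2-0.2\beta\delta+0.825\delta^2$ is positive definite. It remains to
note that $\beta+\delta\ge\nu/(1+\nu)$. \qed
\end{proof}

Corrections alone cannot find the optimal tripartition. Every solution, paired
with its perfect perturbation, is left fixed by them, whether or not it is
maximal complementary. Our second update moves away from such points at a small
cost in potential.

\begin{lemma}[Shrinking]\label{lem:shrink}
Let $(z,\lambda)$ be admissible, $0<\eps\le1/16$ and $\nu\le\eps/32$. Let
\begin{equation}\label{shr}
\lambda^+=\lambda-\frac{\eps\sqrt\mu}{400n}\,e_{\cU},\qquad
\cU=\{i\mid u_i<\eps\sqrt\mu\}.
\end{equation}
Then $(z^+,\lambda^+)$ is admissible, and $W^+(v)\le W(v)+\eps^2/160$ for every
$v\in V$.
\end{lemma}
\begin{proof}
Let $i\in\cU$. From $u_i+\lambda_i\ge\sqrt{\omega_i}\ge1-\eps/32$ we get
$\lambda_i^+\ge1-1.1\eps\ge0.93$. Hence $1/\lambda_i^+-\lambda_i^+\le2.3\eps$ and
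$r_i+\lambda_i=\lambda_i/(1-g_i)\ge1/2$. So Lemma~\ref{lem:newton} applies with
$\zeta\le\eps/200$. By convexity and $v\ge0$,
\[
E(\lambda^+,v)-E(\lambda,v)\le\nabla_\lambda\Phi(\lambda^+,v)^T(\lambda^+-\lambda)
=\frac{\eps}{400n}\sum_{i\in\cU}\Big(\frac1{\lambda_i^+}-\lambda_i^+-v_i\Big)
\le\frac{2.3\eps^2}{400}.
\]
Adding $(\delta^+)^2-\delta^2\le0.7(\eps/200)^2$ proves the claim. \qed
\end{proof}

\section{Tripartition prediction for (QP) using perturbations}
\label{sec:pred}

As in~\cite{Yan}, the prediction at $z$ with cut-off $C>0$ consists of the sets
\begin{equation}\label{pred}
\bar\cI=\{i\mid x_i\ge C\},\qquad \bar\cS=\{i\mid s_i\ge C\},\qquad
\bar\cT=\{i\mid \max(x_i,s_i)<C\}.
\end{equation}
We call it \emph{exact} if $(\bar\cI,\bar\cS,\bar\cT)=(\cI,\cS,\cT)$. We use the
classical local error bound~\cite{Rob,LT}. A proof that shows what the constants
depend on is given in~\ref{app}.

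\begin{lemma}[Error bound]\label{lem:eb}
There are $\tau\ge1$, depending only on $A$ and $H$, and $\rho\in(0,\infty]$ such
that $\dist(z,\Omega)\le\tau\|r\|$ for all $z\in\cL$ with $\|r\|\le\rho$.
\end{lemma}

\subsection{Predicting with prescribed perturbations}
\label{sec:prescribed}

We first determine how small $\mu$ must be in the setting
of~\cite[Theorem 11]{Yan}.

\begin{theorem}\label{thm:prescribed}
\begin{enumerate}
\item[(a)] Assume $0<\psi<\infty$. If $\lambda\ge0$, $z\in\cF$ and
$\|\lambda\|+\sqrt{n\mu_\lambda}<\min(\rho,\psi/(2\tau))$, then the prediction
with $C=\psi/2$ is exact.
\item[(b)] Let $n\ge2$, $\lambda\ge0$ and $\mu,\psi>0$ be given, with
$(n-1)\mu\ge64\psi^2$. There are two problems \eqref{QP}, both with this value
of $\psi$ and with $\tau=14$ and $\rho=\infty$, for which \eqref{cp} has the same
solution in $\cF$, although $1\in\cI$ for one and $1\in\cS$ for the other.
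\end{enumerate}
\end{theorem}
\begin{proof}
(a) We have $\|r+\lambda\|^2\le e^T\omega=n\mu_\lambda$, so
$\|r\|\le\|\lambda\|+\sqrt{n\mu_\lambda}$. By Lemma~\ref{lem:eb}, the distance
from $z$ to the unique solution is less than $\psi/2$.

(b) Choose $0<a\le\sqrt\mu/2$ with $\mu/a-a\ge\psi$. Put $q_1=\sqrt\mu$, and for
$i\ge2$ choose $q_i\in\{a,\sqrt\mu\}$ with $|q_i-\lambda_i|\ge\sqrt\mu/4$. Then
$s=q-\lambda$ and $x=\mu e/q-\lambda$ satisfy \eqref{cp}, and
$\|s\|\ge2\psi$. The vector $d=x-s$ has $d_1=0$, and each of its components is
zero or at least $\psi$.

Let $e_1$ be the first unit vector, and let $Q$ be a symmetric orthogonal matrix
with $Qs=\|s\|e_1$. Put $G=I-\psi Q/\|s\|$. Then $Gs=s-\psi e_1$, and the spectra
of $G$ and $G^{-1}$ lie in $[1/2,2]$. Take no equality constraints, $c=s-Hx$, and
\[
H=G^{-1},\ z^*=(d+\psi e_1,\,0)\qquad\text{or}\qquad H=G,\ z^*=(d,\,\psi e_1).
\]
In both cases $H(x-x^*)=s-s^*$, so $z^*$ is the unique solution. Its least
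positive component is $\psi$.

For the error bound, let now $z\in\cL$ be arbitrary. The pair $(x-r,s-r)$ is
nonnegative and complementary, so $(x-r-x^*)^T(s-r-s^*)\le0$. This gives
$\frac12\|x-x^*\|^2\le3\|r\|\|x-x^*\|$, and hence
$\|z-z^*\|\le6\sqrt5\,\|r\|\le14\|r\|$. \qed
\end{proof}

Part (a) needs no neighbourhood of the central path. Part (b) holds for every
$\lambda$, small or not. A prediction from one central point at a larger $\mu$
must therefore use perturbations that depend on the problem.

\subsection{Predicting with corrected perturbations}
\label{sec:corrected}

Algorithm~\ref{alg} combines the two updates. It uses the sequence
\[
\eps_j=2^{-j^2},\qquad j\ge2,
\]
which satisfies $\eps_j\le1/16$ and $\eps_{j+1}\le\eps_j/32$. The cut-off tends
to zero more slowly than the residual, an idea due to Facchinei, Fischer and
Kanzow~\cite{FFK}.

\begin{algorithm}[h]
\caption{Tripartition Prediction at a Fixed Barrier Parameter}
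\label{alg}
\begin{algorithmic}
\STATE \textbf{Step 0:} choose $\mu>0$ and an admissible pair $(z^0,\lambda^0)$,
for example that of Lemma~\ref{lem:start}; set $j=2$.
\FOR{$k=0,1,2,\ldots$}
\STATE \textbf{Step 1:} compute $g^k$ and $\nu_k$ from $(z^k,\lambda^k)$.
\STATE \textbf{Step 2:} if $\nu_k>\eps_{j+1}$, obtain $\lambda^{k+1}$ by the
correction \eqref{corr}.
\STATE \textbf{Step 3:} otherwise set $k_j=k$, output the prediction \eqref{pred}
at $z^k$ with $C=\eps_j\sqrt\mu$, obtain $\lambda^{k+1}$ from \eqref{shr} with
$\eps=\eps_j$, and increase $j$ by one.
\STATE \textbf{Step 4:} obtain $z^{k+1}$ by the Newton step \eqref{newton}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

We take $\mu=1$ until the statement of Theorem~\ref{thm:main}. Write $W_k$ for
the potential at iteration $k$, and put
\[
D=E(\lambda^0,v^\circ),\qquad \nu_*=\min\Big(\frac1{10\tau},\frac\rho2\Big).
\]
By Lemmas~\ref{lem:correct} and~\ref{lem:shrink}, all pairs $(z^k,\lambda^k)$ are
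admissible. For every $v\in V$,
\begin{equation}\label{dec}
W_{k+1}(v)\le W_k(v)-\min(\nu_k,\nu_*)^2/25\qquad\text{if iteration $k$ is a correction.}
\end{equation}
If the counter is at least $j$ when iteration $k$ begins, then summing the
increases allowed by Lemma~\ref{lem:shrink} gives
\begin{equation}\label{fejer}
W_l(v)\le W_k(v)+\eps_j^2/128\qquad\text{for all }l\ge k\text{ and }v\in V.
\end{equation}
While the counter stays at $j$, \eqref{dec} lowers the potential by at least a
fixed positive amount per iteration. So every $k_j$ is finite.

\begin{lemma}\label{lem:local}
If $(z,\lambda)$ is admissible and $\nu\le\nu_*$, there is $z^*\in\Omega$ such
that, with $v=x^*+s^*$,
\[
\|z-z^*\|\le1.05\tau\nu,\qquad \|\lambda/\hl(v)-e\|\le2.4\tau\nu,\qquad
W(v)\le8\tau^2\nu^2 .
\]
\end{lemma}
\begin{proof}
By \eqref{ids}, $\|r\|\le1.05\nu\le\rho$, so Lemma~\ref{lem:eb} provides $z^*$
with the first bound. As $v=\max(x^*,s^*)$, also $\|u-v\|\le1.05\tau\nu$. Let
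$f=\lambda/\hl(v)-e$. From $v=e/\hl(v)-\hl(v)$ and \eqref{ids},
\[
f\,\big(e+\lambda\hl(v)\big)=\lambda(\lambda+v)-e=(\omega-e)-g\omega+\lambda(v-u).
\]
Here $\lambda=(e-g)(r+\lambda)\le1.16e$. Thus
$\|f\|\le1.1\nu+1.22\tau\nu\le2.4\tau\nu\le0.24$. Since
$t-\log(1+t)\le t^2/(2-2|t|)$ for $|t|<1$ and $\hl(v)\le e$, \eqref{E} gives
$W(v)\le1.16\|f\|^2+\delta^2\le8\tau^2\nu^2$. \qed
\end{proof}

\begin{lemma}\label{lem:count}
There is an absolute constant $\kappa$ such that, for all $j\ge2$,
\[
k_j\le25(D+1)/\nu_*^2+\kappa\,\tau^2j\,(j+\log\tau).
\]
\end{lemma}
\begin{proof}
We have $W_0(v^\circ)\le D+0.01$, and all shrinking steps together add less than
$0.01$ to the potential. By \eqref{dec}, at most $25(D+1)/\nu_*^2$ corrections
have $\nu_k>\nu_*$.

Call the other corrections \emph{local}, and let \emph{stage} $i$ consist of the
iterations that begin with the counter equal to $i$. Put
$W_k^*=\inf_{v\in V}W_k(v)$, which no correction increases. By \eqref{dec} and
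Lemma~\ref{lem:local}, a local correction in stage $i$ satisfies
\[
\eps_{i+1}^2/25\le W_k^*\le1,\qquad W_{k+1}^*\le\Big(1-\frac1{200\tau^2}\Big)W_k^* .
\]
Let $i_1\ge2$ be the least index with $\eps_{i_1+1}<\nu_*$. Earlier stages have
no local corrections, and stage $i_1$ has $O(\tau^2i_1^2)$ of them. For $i>i_1$
we have $\nu_{k_{i-1}}\le\eps_i<\nu_*$. By Lemmas~\ref{lem:local}
and~\ref{lem:shrink}, stage $i$ then starts with
\[
W^*\le8\tau^2\eps_i^2+\eps_{i-1}^2/160\le\tau^2\eps_{i-1}^2 .
\]
As $\eps_{i-1}/\eps_{i+1}=2^{4i}$, it has $O(\tau^2(i+\log\tau))$ local
corrections. Now sum over $i\le j$ and add one shrinking step per stage. \qed
\end{proof}

To study the late stages, set
\[
K=\frac{2000n}{\min(1,\sigma)},\qquad L=R+\sqrt n,\qquad M=(KL)^2,
\]
and let $j_0\ge3$ be the least integer with $2^{1-2j_0}\le\nu_*/(4M)$. For
$j\ge j_0$,
\begin{equation}\label{ratio}
\frac{\eps_{j+1}}{\eps_j}\le\frac{\eps_j}{\eps_{j-1}}\le\frac1{40\tau M},\qquad
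M\eps_j\le\frac1{40},\qquad \eps_j<\nu_* .
\end{equation}
Apply Lemma~\ref{lem:local} at iteration $k_j$, where $\nu\le\eps_{j+1}$. Call the
resulting solution $z^{(j)}$, its image $v^{(j)}$, and put
$\lambda^{(j)}=\hl(v^{(j)})$. By \eqref{ratio} and \eqref{fejer},
\begin{equation}\label{stage}
\|z^{k_j}-z^{(j)}\|\le\frac{\eps_j}{30},\qquad
\Big\|\frac{\lambda^{k_j}}{\lambda^{(j)}}-e\Big\|\le\frac{\eps_j}M,\qquad
W_k(v^{(j)})\le\frac{\eps_j^2}{64}\quad(k\ge k_j).
\end{equation}

\begin{lemma}\label{lem:limit}
The sequence $\lambda^k$ converges to $\lambda^\infty=\hl(v^\infty)$ for some
$v^\infty\in V$. For $j\ge j_0$, the prediction at iteration $k_j$ has the
following properties.
\begin{enumerate}
\item[(a)] If $v_i^\infty\le\eps_{j+1}$, then $i\in\bar\cT$.
\item[(b)] If $v_i^\infty\ge2\eps_j$, then $v_i^{(j)}\ge1.4\eps_j$. Moreover
$i\in\bar\cI\setminus\bar\cS$ if $i\in\cI$, and $i\in\bar\cS\setminus\bar\cI$ if
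$i\in\cS$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{stage} and \eqref{Ef},
\begin{equation}\label{cauchy}
\|\lambda^k/\lambda^{(j)}-e\|\le\eps_j/4\qquad(k\ge k_j).
\end{equation}
So each sequence $\log\lambda_i^k$ is Cauchy, and $\lambda^k$ and $\lambda^{(j)}$
have a common limit $\lambda^\infty>0$. Then $v^{(j)}$ converges to
$v^\infty=e/\lambda^\infty-\lambda^\infty$, which lies in the closed set $V$. For
$f=\lambda^\infty/\lambda^{(j)}-e$ we have
\begin{equation}\label{vf}
\|f\|\le\eps_j/4,\qquad v^{(j)}-v^\infty=f\,\big(\lambda^{(j)}+e/\lambda^\infty\big).
\end{equation}
Since $\lambda^{(j)}\le e$ and $e/\lambda^\infty\le e+v^\infty$, it follows that
\begin{equation}\label{vv}
|v_i^{(j)}-v_i^\infty|\le\tfrac14\eps_j\,(2+v_i^\infty).
\end{equation}
This gives $v_i^{(j)}\le0.6\eps_j$ in case (a) and $v_i^{(j)}\ge1.4\eps_j$ in
case (b). The claims about the prediction follow from the first bound in
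\eqref{stage}. \qed
\end{proof}

The next lemma shows the effect of shrinking. If an index of $\cI\cup\cS$ had a
negligible limit, we could construct a solution whose potential increases by more
than \eqref{fejer} allows.

\begin{lemma}\label{lem:gap}
Let $j\ge j_0$. If no component of $v^\infty$ lies in $(\eps_{j+1},\eps_{j-1})$,
then $v_i^\infty\ge\eps_{j-1}$ for all $i\in\cI\cup\cS$.
\end{lemma}
\begin{proof}
Write $\eps=\eps_j$, $k=k_j$, $v=v^{(j)}$ and $\lambda=\lambda^{(j)}$. Let
$\cU=\{i\mid v_i^\infty\le\eps_{j+1}\}$, which contains $\cT$. By
Lemma~\ref{lem:limit}, this is exactly the set used in \eqref{shr} at iteration
$k$. Suppose that $\cU\ne\cT$, and define
\[
w=M(v-v^\infty)+\theta(v^\circ-v),\qquad \theta=K\eps\le1/40 .
\]

We first show that $v+w\in V$. For $i\in\cT$ we have $v_i=w_i=0$. For
$i\in\cU\setminus\cT$, the inequality $M\ge\theta$ and \eqref{ratio} give
\begin{equation}\label{wi}
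w_i\ge\theta\sigma-M\eps_{j+1}\ge1600\,n\eps .
\end{equation}
For $i\notin\cU$ we have $v_i^\infty\ge\eps_{j-1}\ge40M\eps$, so by \eqref{vv},
\[
v_i+w_i\ge(1-\theta)v_i^\infty+(1+M-\theta)(v_i-v_i^\infty)
\ge\tfrac12v_i^\infty-\tfrac12M\eps(2+v_i^\infty)\ge0 .
\]
Thus $v+w\in V$ by \eqref{aff}.

By the definition of $\Phi$, the quantity $W_l(v+w)-W_l(v)-w^T\lambda^l$ does
not depend on $l$. For $l>k$, \eqref{fejer} and \eqref{stage} therefore give
\[
w^T(\lambda^l-\lambda^{k+1})
=\big[W_l(v+w)-W_{k+1}(v+w)\big]+W_{k+1}(v)-W_l(v)
\le\frac{\eps^2}{128}+\frac{\eps^2}{64}.
\]
Letting $l\to\infty$, we obtain
\begin{equation}\label{upper}
w^T(\lambda^\infty-\lambda^{k+1})\le\eps^2 .
\end{equation}

We now bound the same quantity from below. With $f$ as in \eqref{vf},
\[
\lambda w=M\,d\,f+\theta h,\qquad\text{where}\quad
d=\lambda^2+\frac{e}{e+f},\quad h=\lambda(v^\circ-v).
\]
Since $0<\lambda\le e$ and $0\le\lambda v\le e$, we have $e/2\le d\le3e$ and
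$\|h\|\le L$. In particular, $\|\lambda w\|\le\frac34M\eps+KL\eps\le M\eps$. Using
\eqref{stage} in the second line below and \eqref{wi} in the third,
\begin{align*}
w^T(\lambda^\infty-\lambda)&=(\lambda w)^Tf\ge\frac M2\|f\|^2-\theta L\|f\|
\ge-\frac{\theta^2L^2}{2M}=-\frac{\eps^2}2,\\
w^T(\lambda-\lambda^k)&\ge-\|\lambda w\|\,\|\lambda^k/\lambda-e\|\ge-\eps^2,\\
w^T(\lambda^k-\lambda^{k+1})&=\frac{\eps}{400n}\sum_{i\in\cU}w_i\ge4\eps^2 .
\end{align*}
The sum of these three inequalities contradicts \eqref{upper}. Hence $\cU=\cT$.
\qed
\end{proof}

We can now state the main result, again for general $\mu$.

\begin{theorem}[Exact prediction at any barrier parameter]\label{thm:main}
Assume \eqref{asm}. Run Algorithm~\ref{alg} with any $\mu>0$ and any admissible
starting pair. Let $D=E(\lambda^0,v^\circ)$, so that $D\le3R^2/\mu$ for the pair
of Lemma~\ref{lem:start}, and let
\[
\Theta=2+\tau+\frac R{\sqrt\mu}+\frac{\sqrt\mu}\sigma+\frac{\sqrt\mu}\rho .
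\]
\begin{enumerate}
\item[(a)] The algorithm makes infinitely many predictions. There is an index $J$
such that the prediction at iteration $k_j$ is exact for every $j\ge J$, and
\begin{equation}\label{bound}
k_J=O\Big((1+D)\Big(\tau^2+\frac\mu{\rho^2}\Big)+\tau^2(n+\log\Theta)^2\Big).
\end{equation}
\item[(b)] The iterates $z^k$ converge to a maximal complementary solution
$z^\infty$ of \eqref{QP}, and $\lambda^k$ converges to its perfect perturbation
$\lambda^\infty>0$. With the absolute constant $\kappa$ of Lemma~\ref{lem:count},
\[
\limsup_{k\to\infty}\big(\|z^k-z^\infty\|+\|\lambda^k-\lambda^\infty\|\big)^{1/k}
\le2^{-1/(2\kappa\tau^2)} .
\]
\item[(c)] There is $\Gamma$, depending only on $n$, $D$ and $R/\sqrt\mu$, such
that for all $k$ and $i$,
\[
0.9\mu\le(x_i^k+\lambda_i^k)(s_i^k+\lambda_i^k)\le1.1\mu,\qquad
\frac1\Gamma\le\frac{s_i^k+\lambda_i^k}{x_i^k+\lambda_i^k}\le\Gamma .
\]
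\end{enumerate}
\end{theorem}
\begin{proof}
The scaling to $\mu=1$ divides $R$, $\sigma$ and $\rho$ by $\sqrt\mu$ and
preserves $\tau$ and $D$. So we may take $\mu=1$.

(a) Put $J=j_0+2n$. The $n+1$ intervals $(\eps_{j+1},\eps_{j-1})$ with
$j=j_0,j_0+2,\ldots,J$ are disjoint, so one of them contains no component of
$v^\infty$. Lemma~\ref{lem:gap} then gives
\begin{equation}\label{margin}
v_i^\infty\ge\eps_{J-1}\ge2\eps_j\qquad\text{for all }i\in\cI\cup\cS\text{ and }j\ge J .
\end{equation}
Also $v^\infty_{\cT}=0$. By Lemma~\ref{lem:limit}, every prediction with $j\ge J$
is exact. Since $j_0=O(\log(n\Theta))$, we have $J+\log\tau=O(n+\log\Theta)$, and
Lemma~\ref{lem:count} gives \eqref{bound}.

(b) Let $z^\infty\in\Omega$ have image $v^\infty$. It is maximal complementary by
\eqref{margin}. Let $j\ge j_0$ and $k_j\le k<k_{j+1}$. We claim that
$\nu_k\le\eps_j$. This is clear for $k=k_j$. Otherwise iteration $k$ is a
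correction, and \eqref{dec} and \eqref{stage} give
$\min(\nu_k,\nu_*)\le\frac58\eps_j<\nu_*$.

By Lemma~\ref{lem:local}, there is a solution $z^*$, with image $v$, such that
$\|z^k-z^*\|\le1.05\tau\eps_j$ and $\|\lambda^k/\hl(v)-e\|\le2.4\tau\eps_j$.
Together with \eqref{cauchy}, this puts both $\lambda^k$ and $\hl(v)$ within a
fixed multiple of $\eps_j$ of $\lambda^\infty$. The map
$\lambda\mapsto e/\lambda-\lambda$ is Lipschitz near $\lambda^\infty$, and
$\|z^*-z^\infty\|=\|v-v^\infty\|$. Hence, for some $B$ independent of $k$ and all
large $j$,
\[
\|z^k-z^\infty\|+\|\lambda^k-\lambda^\infty\|\le B\,2^{-j^2}.
\]
For large $j$, Lemma~\ref{lem:count} gives $k<k_{j+1}\le2\kappa\tau^2j^2$, and
the rate follows.

(c) The bounds on the products hold because $\delta_k\le1/10$. By \eqref{fejer},
$E(\lambda^k,v^\circ)\le D+1$. From \eqref{E} and
$e/(1+R)\le\hl(v^\circ)\le e$ we get
\[
\frac{\exp(-D-2)}{1+R}\le\lambda_i^k\le2D+4 .
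\]
Dropping the index $k$, Lemma~\ref{lem:key} and $r>-\lambda$ give
\[
\lambda^T(u+\lambda)=e^T\omega-r^T(u+\lambda)\le1.1n+\lambda^T(v^\circ+\lambda).
\]
So each $u_i+\lambda_i$ is bounded in terms of $n$, $D$ and $R$. The same is then
true of $(u_i+\lambda_i)/(r_i+\lambda_i)=(u_i+\lambda_i)^2/\omega_i$. \qed
\end{proof}

A projection, as in the finite termination procedures of~\cite{Ye,IPRT}, now
yields an exact solution and an exact perfect perturbation.

\begin{corollary}
For $j\ge J$, let $z'$ be the orthogonal projection of $z^{k_j}$ onto
\[
\{z\in\cL\mid x_{\bar\cS\cup\bar\cT}=0,\ s_{\bar\cI\cup\bar\cT}=0\}.
\]
Then $z'$ is a maximal complementary solution of \eqref{QP}, and it satisfies
\eqref{cp} with $\lambda=\hl(x'+s')$.
\end{corollary}
\begin{proof}
The prediction is exact, so this affine set contains $z^{(j)}$. By \eqref{stage},
$\|z'-z^{(j)}\|\le\eps_j/30$. By \eqref{margin} and Lemma~\ref{lem:limit}(b), all
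components of $x^{(j)}_{\cI}$ and $s^{(j)}_{\cS}$ are at least $1.4\eps_j$. Hence
$x'_{\cI}>0$ and $s'_{\cS}>0$. \qed
\end{proof}

\paragraph{Remarks on Theorem~\ref{thm:main}}
\begin{itemize}
\item When $\psi>0$, the sets we predict are those of \cite[Theorem 11]{Yan}.
Theorem~\ref{thm:main} also covers multiple solutions, even unbounded solution
sets. The role of $\psi$ passes to $\sigma$, which is always positive. The set
$\bar\cS\cup\bar\cT$ is the active set at $x^\infty$, and consists of the
constraints that are active at every solution.
\item The bound on the rate in (b) does not depend on $\mu$, $b$ or $c$. The
ratios in (c) determine the diagonal scaling in \eqref{newton} up to a factor
$11/9$. For the starting pair of Lemma~\ref{lem:start} and $\mu\ge R^2$, the
proof gives $\Gamma=O(n^2)$, however small $\sigma$ and $\rho$ are. In general our
estimate of $\Gamma$ is exponential in $D$.
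\item The bound \eqref{bound} is not polynomial in the size of the data, whereas
that of~\cite{IPRT}, which drives $\mu$ towards zero, is. As with the thresholds
in~\cite{Yan}, the index $J$ depends on unknown constants. The algorithm does not
certify that it has been reached.
\item At a central point, a correction gives
$q\Delta x+p\Delta s=-\alpha(p+q)\min(x,s)$ to first order in $\alpha$. This is a
damped Jacobian smoothing direction for the Chen--Harker--Kanzow--Smale function.
The Jacobian smoothing methods of~\cite{CQS,KP} send the smoothing parameter to
zero, while Lemma~\ref{lem:correct} lets us keep it fixed.
\end{itemize}

\section{Conclusions}

The iterates of a perturbed IPM contain enough information to steer the
perturbations to perfect ones. As a result, the optimal tripartition of every
solvable convex QP problem can be predicted without reducing the barrier
parameter, which a single central point with prescribed perturbations does not
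allow.

Our results are theoretical. The constants in Algorithm~\ref{alg} were chosen to
keep the proofs short, and we have not tested it numerically. Longer steps, and
the best balance between correcting $\lambda$ and reducing $\mu$, remain to be
studied.

\appendix

\section{Proof of Lemma~\ref{lem:eb}}
\label{app}

We use Hoffman's theorem~\cite{Hof}: the distance from a point to the solution
set of a consistent system of linear equations and inequalities is at most a
constant times the norm of the violations at that point, and the constant depends
only on the coefficient matrix.

If the columns of $Z$ form a basis of the null space of $A$, then $\cL$ is given
by $Ax=b$ and $Z^T(s-Hx)=Z^Tc$. For $\cJ\subseteq\{1,\ldots,n\}$, let
\[
P_{\cJ}=\{(x,s)\ge0\mid x_i=0\text{ for }i\in\cJ,\ s_i=0\text{ for }i\notin\cJ\},
\]
so that $\cL\cap P_{\cJ}\subseteq\Omega$. If $\cL\cap P_{\cJ}\ne\emptyset$,
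Hoffman's theorem gives $\tau_{\cJ}$, depending only on $A$, $H$ and $\cJ$, with
\[
\dist(z,\Omega)\le\tau_{\cJ}\dist(z,P_{\cJ})\qquad\text{for all }z\in\cL .
\]
Otherwise $\cL$ and $P_{\cJ}$ are disjoint polyhedra, and so lie at a positive
distance $\rho_{\cJ}$ from each other. Let $\rho$ be half the least of these
distances, or $\infty$ if there are none. Let
$\tau=\max(1,\sqrt2\max_{\cJ}\tau_{\cJ})$, where the maximum is over the Hoffman
constants of all $2^n$ coefficient matrices.

Given $z\in\cL$ with $\|r\|\le\rho$, take $\cJ=\{i\mid x_i\le s_i\}$. Then
$(x-r,s-r)\in P_{\cJ}$, so $\dist(z,P_{\cJ})\le\sqrt2\,\|r\|$. By the choice of
$\rho$, the set $\cL\cap P_{\cJ}$ is nonempty. Hence
$\dist(z,\Omega)\le\tau\|r\|$. \qed

\end{document}
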